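\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\bxor}{\mathbin{\mathrm{xor}}}
\newcommand{\bidirec}[2]{\textsf{Send}(#1)\parallel\textsf{Recv}(#2)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Tight Round--Computation Trade-offs for Uniform Exclusive Scans
  and for Exclusive Window Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In an exclusive scan, each of $p$ ranked processors computes the sum
  of the inputs of all lower ranks under an associative operator
  $\oplus$. On one-ported systems, Tr\"aff's doubling algorithms handle
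  $p-1\leq 2^q-2^{q-j}$ in $q$ communication rounds with $q+j-2$
  applications of $\oplus$, for $1\leq j\leq q$. His $123$-doubling
  algorithm is the case $j=2$. We study how far this trade-off can be
  improved by data-independent algorithms that use no inverse of
  $\oplus$. When all processors run the same straight-line program and
  we count its $\oplus$ instructions, the trade-off is exactly optimal,
  even with arbitrary communication partners and unbounded messages.
  We then allow every processor its own program, with one partial
  result per message, and consider the invariant behind the doubling
  algorithms: in an arbitrarily long line of processors, each holds the
  sum of the $n$ inputs preceding its own. With $q$ rounds and $q+j-2$
  applications per processor, the largest possible width is
  $n=2^q(1-\Theta(\min\{2^{-j},q^{-1/2}\}))$. Above the threshold
  $j=\frac12\log_2 q\pm O(1)$, no algorithm saves more than one
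  application over doubling. Below it, a new algorithm modeled on a
  countercurrent heat exchanger is better. The lower bound extends to
  exclusive scans whose programs are periodic in the rank. It is not
  claimed for unrestricted exclusive scan algorithms.
\end{abstract}

\section{Introduction}

Scans are among the basic collective operations of parallel
computing~\cite{Blelloch89,MPI}. Processors $r$, $0\leq r<p$, hold
inputs $V_r$ that are to be combined in rank order with an associative,
possibly expensive operator $\oplus$. We consider two problems:
\begin{itemize}
\item Exclusive scan, for $0<r<p$:
  \begin{eqnarray*}
    W_r & = & \oplus_{i=0}^{r-1}V_i
  \end{eqnarray*}
\item Exclusive window sums of width $n$, for $0<r<p$:
  \begin{eqnarray*}
    W_r & = & \oplus_{i=\max(0,r-n)}^{r-1}V_i
  \end{eqnarray*}
\end{itemize}
The second is the invariant by which doubling algorithms solve the
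first. They widen the window in every round, on any number of
processors, and stop when $n\geq p-1$.

In $q$ one-ported send-receive rounds, a processor can hear from at
most $2^q-1$ others. If a processor's own input is to be included in
its sum, straight doubling reaches this limit with $q$ applications of
$\oplus$~\cite{HillisSteele86,KoggeStone73,KruskalRudolphSnir85}. For
leaving the own input out, Tr\"aff~\cite{Traff25} compared
$1$-doubling, which reaches width $2^{q-1}$, and two-$\oplus$ doubling,
which reaches $2^q-1$ at about twice the computation. He introduced
$123$-doubling, which reaches $\frac34 2^q$. He later placed all three
in one family~\cite{Traff26}. For $1\leq j\leq q$, the
\emph{$j$-doubling} algorithm reaches width $2^q-2^{q-j}$ with $q+j-2$
applications, so every further application halves the distance to
$2^q$. The same paper adapts the all-reduce algorithm
of~\cite{BarNoyKipnisSchieber93} to the exclusive scan. Neither paper
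shows that any of the further applications are needed. Counting
applications alone cannot show this. Window sums can be computed along
addition chains~\cite{MaslenRockmore25}, so without a limit on the
rounds, $q+O(\log q)$ applications suffice for width
$2^q-1$~\cite{Brauer39}.

This note gives lower bounds that account for rounds and applications
together. Call an algorithm \emph{uniform} if all processors run the
same straight-line program, and the rank only decides on communication
partners and on which messages are omitted. The algorithms
of~\cite{Traff25,Traff26} are uniform. We show that no uniform
exclusive scan algorithm improves on $j$-doubling for any $q$ and $j$,
whatever the partners and message sizes (Theorem~\ref{thm:uniform}).
The least number of $\oplus$ instructions in a uniform program with
$q=\ceil{\log_2 p}$ rounds is exactly
\begin{displaymath}
  2q-2-\floor{\log_2(2^q-p+1)} .
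\end{displaymath}
In particular, the term $\log_2\frac43$ in the round count of
$123$-doubling is best possible for uniform programs with no more
$\oplus$ instructions than rounds.

We next drop uniformity, and keep the assumption
of~\cite{Traff25,Traff26} that a message carries one partial result.
For $\eps\leq 1/(17\sqrt q)$, any algorithm that computes windows of
width $(1-\eps)2^q$ on arbitrarily many processors in $q$ rounds can
save at most one application over $j$-doubling. The restriction on
$\eps$ is needed, up to the constant: we construct an algorithm that
reaches width $(1-8/\sqrt q)2^q$ with fewer than $q$ applications per
processor. Together, these results determine the distance of the best
width from $2^q$ up to a constant factor for all $q$ and $j$
(Theorem~\ref{thm:window}). The lower bound also covers exclusive scan
algorithms whose programs depend only on the rank modulo some $B$. For
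$p=2^q$ and $B\leq p/(17\sqrt q)$, they need more than $2q-3-\log_2 B$
instructions to finish in $q$ rounds (Theorem~\ref{thm:general}).

All lower bounds are for data-independent algorithms without an inverse
of $\oplus$. They do not cover exclusive scan algorithms that depend
freely on both $r$ and $p$, since these can exploit that an average
prefix has only about $p/2$ terms.

The proofs use gate elimination from circuit
complexity~\cite{Wegener87} and the sum-of-squares potential familiar
from averaging processes~\cite{ChatterjeeDiaconisSlyZhang19}. The
algorithm borrows two ideas. Splitting a window at block boundaries
into a suffix, a prefix and what lies between goes back at least to
the running maximum filters of~\cite{GilWerman93,vanHerk92}. That
pairwise averaging can almost swap a hot and a cold population is the
principle of countercurrent exchange, studied mathematically
in~\cite{FritzRivera25}.

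\section{Lower Bounds}
\label{sec:lower}

Rounds are numbered $1,\ldots,q$. In a round, each processor sends at
most one message and receives at most one. The communication does not
depend on the data, and new values are formed only by applying $\oplus$
to two values at hand. Each processor therefore runs a straight-line
program. A buffer may be \emph{empty}, and then acts as a neutral
element. The receive buffers of an omitted message become empty, and we
take $W_0$ to be empty. The \emph{terms} of a value are the inputs that
have entered into it. We only require correctness for Boolean or, which
forces each result to have exactly the prescribed terms. Algorithms are
thus free to exploit commutativity and idempotence.

For reference, $j$-doubling~\cite{Traff26} works as follows. In round
$1$, processor $r$ receives $V_{r-1}$ into $W$. In rounds
$k=2,\ldots,j$, it sends $W\oplus V$ to processor $r+2^{k-1}$, receives
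$T$ and sets $W\gets T\oplus W$. The width is now $2^j-1$. In each
later round, it sends $W$ over a distance equal to the current width
and again sets $W\gets T\oplus W$, which doubles the width. This gives
width $2^q-2^{q-j}$ with $q+j-2$ instructions. For $j=2$, we count $q$
instructions as in~\cite{Traff26}. The $q-1$ stated in~\cite{Traff25}
is the count for a processor that does not form $W\oplus V$.

\paragraph{Uniform algorithms.}
In a uniform algorithm, all processors execute the same $\oplus$
instructions and send and receive the same buffers. A message may
consist of any number of buffers. Partners and omitted messages may
depend on $r$ and $p$ in any way. The cost is the number of $\oplus$
instructions in the program.

We describe the route of an input by a binary word whose $k$th letter
is $1$ if it traveled in round $k$ and $0$ if it stayed. A buffer after
round $k$ then corresponds to a set $A\subseteq\{0,1\}^k$. Keeping the
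buffer for a round turns $A$ into $A0$, the set with $0$ appended to
every word. Sending it gives $A1$, and $\oplus$ becomes set union.

Accordingly, a \emph{union program} of length $q$ has stages
$0,\ldots,q$. The set containing only the empty word is free in stage
$0$. The sets $A0$ and $A1$ are free in stage $k$ for every set $A$ of
stage $k-1$, and $\emptyset$ is always free. Further sets of a stage
are formed as unions of two earlier sets of that stage. The output $F$
is a set of stage $q$, and the words of $\{0,1\}^q\setminus F$ are
\emph{missing}. We show that missing only a few words is expensive.

Suppose first that exactly one word is missing. We claim that there are
at least $2q-2$ unions. This is trivial for $q=1$, so let $q\geq 2$. By
exchanging the two letters at suitable positions, we may take the
missing word to be $0^q$. Stage $q$ forms $F$ from distinct, nonempty
free sets $A_10,\ldots,A_g0$ and $C_11,\ldots,C_{g'}1$, which takes at
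least $g+g'-1$ unions. Here
\begin{displaymath}
  A_1\cup\cdots\cup A_g=\{0,1\}^{q-1}\setminus\{0^{q-1}\},\qquad
  C_1\cup\cdots\cup C_{g'}=\{0,1\}^{q-1},
\end{displaymath}
so $g,g'\geq 1$. Delete stage $q$, and form $A_1\cup\cdots\cup A_g$
with $g-1$ unions at the end of stage $q-1$. This is a program of
length $q-1$ with one missing word, and we have saved at least $g'$
unions. If $g'=1$, we can save another. In that case
$C_1=\{0,1\}^{q-1}$ has words with both last letters, so it is not free
and is the result of a union in stage $q-1$. All unions of that stage
whose result contains $0^{q-1}$ can be deleted, because none of them
contributes to an $A_i$. We save at least two unions in either case,
and the claim follows by induction on $q$.

Now suppose that $d$ words are missing, with $2\leq d<2^{q-1}$. Choose
a position $k$ at which two missing words differ, and a letter $\beta$
that at most half of the missing words have there. We \emph{fix}
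position $k$ to $\beta$: in every set of stage $k$ or later, keep only
the words with $\beta$ at position $k$, and delete that letter. The
free sets of stage $k$ become sets of stage $k-1$ or $\emptyset$, so
these two stages merge. We obtain a program of length $q-1$ with $d'$
missing words, where $1\leq d'\leq d/2<2^{q-2}$.

Since $|F|>2^{q-1}$, both letters occur at position $k$ in $F$.
Consider the first set of the original program with this property. It
cannot be free, so it is a union, and one of its operands has no word
with $\beta$ at position $k$. Fixing the position empties this operand,
and the union can be removed. By induction on $d$, the original program
has at least
$1+2(q-1)-2-\floor{\log_2 d'}\geq 2q-2-\floor{\log_2 d}$ unions. For
$d<2^{q-j}$, this is at least $q+j-1$. We have proved the following.

\begin{lemma}
  \label{lem:union}
  A union program of length $q$ with $d$ missing words,
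  $1\leq d<2^{q-1}$, has at least $2q-2-\floor{\log_2 d}$ unions.
  Hence, for $1\leq j\leq q$, a program with at most $q+j-2$ unions
  misses either no word or at least $2^{q-j}$ words.
\end{lemma}

Let $F$ be the set for the result buffer of a uniform exclusive scan
algorithm. A processor receives at most one message per round, so
following a word backwards from processor $p-1$ leads to at most one
input. The terms of $W_{p-1}$ are the inputs reached by the words of
$F$. Thus $|F|\geq p-1$. Also $0^q\notin F$, since this word leads to
$V_{p-1}$. With at most $q+j-2$ instructions, Lemma~\ref{lem:union}
gives $p-1\leq 2^q-2^{q-j}$, and $j$-doubling attains this.

For $q=\ceil{\log_2 p}$, the least $j$ satisfying the inequality is
$j=q-\floor{\log_2(2^q-p+1)}\geq 1$. If $j\geq 2$, fewer than $q+j-2$
instructions are ruled out by the case $j-1$. If $j=1$, then
$|F|\geq 2^{q-1}$, and $q-1$ instructions are needed because a union at
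most doubles the size of the largest set.

\begin{theorem}
  \label{thm:uniform}
  Let $p\geq 2$ and $1\leq j\leq q$. A uniform exclusive scan algorithm
  with $q$ rounds and at most $q+j-2$ instructions $\oplus$ exists if
  and only if $p-1\leq 2^q-2^{q-j}$. For $q=\ceil{\log_2 p}$, the least
  number of instructions is $2q-2-\floor{\log_2(2^q-p+1)}$. Both
  statements hold with one value per message and with unbounded
  messages.
\end{theorem}

An implementation will skip an instruction at ranks where an operand is
empty or the result reaches no output. We check that this saves little
for the circulant patterns of~\cite{Traff25,Traff26}, in which
processor $r$ sends to $r+s_k$ in round $k$ whenever $r+s_k<p$, for
skips $s_k>0$. Let $q=\ceil{\log_2 p}$ and $2^q-p+1<2^{q-3}$. Each of
$0,\ldots,p-1$ must be a sum of a subset of the skips. The $i$th
smallest skip is therefore at most $2^{i-1}$, since otherwise $i-1$
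skips would have the $2^{i-1}+1$ subset sums $0,\ldots,2^{i-1}$. So the
$q-2$ smallest skips sum to less than $2^{q-2}$.

Fix the positions of the other two skips to $0$. Remove the unions with
an empty operand, and then those that do not contribute to the output.
What remains has length $q-2$ and misses between $1$ and $2^q-p+1$
words. By Lemma~\ref{lem:union}, at least
$2q-6-\floor{\log_2(2^q-p+1)}$ unions remain. At processor $2^{q-2}$,
each of them has two nonempty operands and contributes to the result of
a processor of rank below $2^{q-1}$. In this range of $p$, skipping
thus saves that processor at most four applications against the bound
of Theorem~\ref{thm:uniform}.

\paragraph{Arbitrary programs.}
From here on, every processor may have its own program, and a message
is a single value. Processor $r$ forms all its values from $M_0=V_r$
and the values $M_1,\ldots,M_q$ that it receives. For $1\leq k\leq q$,
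let $D_k(r)\subseteq\{0,\ldots,k-1\}$ be the set of indices $i$ for
which $M_i$ enters the value sent in round $k$. It is empty if nothing
is sent. Define $D_{q+1}(r)$ in the same way for the result. In each
round, we match the processors that do not send with those that do not
receive and let them transmit an empty value, possibly to themselves.
The senders $f_k(r)$ to the processors $r$ in round $k$ then form a
permutation. Define \emph{weights} by
\begin{displaymath}
  w_0(r)=1,\qquad w_k(r)=\sum_{i\in D_k(f_k(r))}w_i(f_k(r))
  \quad (1\leq k\leq q).
\end{displaymath}
By induction, $w_i(r)\leq\mu_i$, where $\mu_0=1$ and $\mu_i=2^{i-1}$
for $i\geq 1$. The \emph{result weight} $\sum_{i\in D_{q+1}(r)}w_i(r)$
is an upper bound on the number of terms of the result. We write
$\avg{\cdot}$ for the average over all processors, and assume for some
$1\leq j\leq q$ and some $\eps$:
\begin{enumerate}
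\item[(i)] $0\notin D_{q+1}(r)$ for every $r$;
\item[(ii)] the average result weight is at least $(1-\eps)2^q$;
\item[(iii)] every program has at most $q+j-2$ applications of $\oplus$.
\end{enumerate}
The argument has three steps. Every processor must leave some of the
$M_i$ out of later values. The weight left out adds up to the weight
that the results lack. Finally, for small $\eps$, few processors can
arrange that what they leave out is light.

For the first step, read the program of a single processor $r$ as a
union program. The set for $M_k$ is $A1$, where $A$ is the set for the
value that $r$ itself sends in round $k$. Consider a word with ones at
positions $i_1<\cdots<i_g$, and put $i_0=0$ and $i_{g+1}=q+1$. It is in
the output exactly when $i_{l-1}\in D_{i_l}(r)$ for $l=1,\ldots,g+1$.
By (i), the word $0^q$ is missing. By (iii) and Lemma~\ref{lem:union},
at least $2^{q-j}$ words are missing. A pair $i<k$ is consecutive in
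the sequence $i_0,\ldots,i_{g+1}$ for exactly $\mu_i2^{q-\min(k,q)}$
words, and therefore
\begin{equation}
  \label{eq:local}
  \sum_{k=1}^{q+1}\ \sum_{i<k,\ i\notin D_k(r)}\mu_i\,2^{-\min(k,q)}
  \ \geq\ 2^{-j}.
\end{equation}

For the second step, define for each processor
\begin{displaymath}
  x_k=1-2^{-k}\sum_{i=0}^{k}w_i,\qquad
  y_k=1-2^{1-k}w_k,\qquad
  \ell_k=2^{1-k}\sum_{i<k,\ i\notin D_k}w_i ,
\end{displaymath}
for $0\leq k\leq q$, $1\leq k\leq q$ and $1\leq k\leq q+1$,
respectively. Thus $x_k\in[0,1]$ is the relative shortfall of all that
the processor holds after round $k$, and $y_k\in[0,1]$ is that of the
message received in round $k$. We have $x_0=0$ and
\begin{equation}
  \label{eq:step}
  x_k(r)=\tfrac12\bigl(x_{k-1}(r)+y_k(r)\bigr),\qquad
  y_k(r)=x_{k-1}(f_k(r))+\ell_k(f_k(r)).
\end{equation}
Since $f_k$ is a permutation,
$\avg{x_k}=\avg{x_{k-1}}+\frac12\avg{\ell_k}$. The result weight is
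$2^q(1-x_q-\ell_{q+1})$. Define the \emph{loss} of a processor as
\begin{equation}
  \label{eq:loss}
  \lambda=\tfrac12\sum_{k=1}^{q}\ell_k+\ell_{q+1}
  =\sum_{k=1}^{q+1}\ \sum_{i<k,\ i\notin D_k}w_i\,2^{-\min(k,q)} .
\end{equation}
Then $\avg{\lambda}=\avg{x_q+\ell_{q+1}}$, and (ii) gives
\begin{equation}
  \label{eq:budget}
  \avg{\lambda}\leq\eps,\qquad
  \sum_{k=1}^q\avg{\ell_k}\leq 2\eps,\qquad
  \avg{x_k}\leq\eps\quad(0\leq k\leq q).
\end{equation}

For the third step, let $h(r)=\max_k x_k(r)$ and
$\delta_k=x_k-x_{k-1}$. The first equation in~\eqref{eq:step} implies
$x_k^2+\delta_k^2=\frac12(x_{k-1}^2+y_k^2)$. The second implies
$\avg{y_k^2}\leq\avg{x_{k-1}^2}+2\avg{\ell_k}$, because
$y^2-x^2\leq 2(y-x)$ for $0\leq x\leq y\leq 1$. Hence
$\avg{x_k^2}+\avg{\delta_k^2}\leq\avg{x_{k-1}^2}+\avg{\ell_k}$. Summing
over the rounds and using~\eqref{eq:budget},
\begin{displaymath}
  \sum_{k=1}^q\avg{\delta_k^2}\leq 2\eps .
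\end{displaymath}
By convexity, $x_k^{3/2}-x_{k-1}^{3/2}\leq\frac32\sqrt{x_k}\,\delta_k$,
so $h^{3/2}\leq\frac32\sum_{k=1}^q\sqrt{x_k}\,|\delta_k|$. The
inequalities of Jensen and Cauchy--Schwarz now give
\begin{displaymath}
  \avg{h}^{3/2}\leq\avg{h^{3/2}}
  \leq\frac32\Bigl(\sum_{k=1}^q\avg{x_k}\Bigr)^{1/2}
  \Bigl(\sum_{k=1}^q\avg{\delta_k^2}\Bigr)^{1/2}
  \leq\frac32\sqrt{2q\eps^2},
\end{displaymath}
that is, $2\avg{h}\leq(36q\eps^2)^{1/3}$.

By~\eqref{eq:step}, $y_k\leq 2x_k\leq 2h$, so
$w_i\geq\mu_i\max(0,1-2h)$ for all $i$. Comparing~\eqref{eq:loss}
with~\eqref{eq:local} shows that
\begin{equation}
  \label{eq:each}
  \lambda(r)\geq 2^{-j}(1-2h(r))
\end{equation}
for every processor. Averaging this inequality proves the next lemma.

\begin{lemma}
  \label{lem:weights}
  Every $q$-round algorithm with one value per message that satisfies
  (i)--(iii) has
  \begin{displaymath}
    \eps\ \geq\ 2^{-j}\bigl(1-(36q\eps^2)^{1/3}\bigr).
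  \end{displaymath}
\end{lemma}

The lemma also applies to exclusive scans with a limited dependence on
the rank. An algorithm has \emph{period} $B$ if processor $r$ runs the
$(r\bmod B)$th of $B$ programs, which name their partners by offsets
from $r$ and are one-ported when run on all integer ranks. Messages to
and from ranks outside $0,\ldots,p-1$ are omitted. Taking all ranks
modulo $B$ folds such an algorithm onto $B$ processors. The folded
algorithm is one-ported: if two residue classes sent to the same class
in some round, every rank in that class would get two messages. By
induction on the rounds, the weights at $r\bmod B$ in the folded
algorithm are at least those at $r$ in the original. If the original
solves the exclusive scan and $B<p$, then its last $B$ processors run
all $B$ programs, and their results have at least $p-B$ terms, none of
them their own input. The folded algorithm thus satisfies (i), and it
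satisfies (ii) whenever $p-B\geq(1-\eps)2^q$.

To get a bound on the largest number $c$ of applications in a program,
assume (i), (ii) and $\eps\leq 1/(17\sqrt q)$. By (i), result weights
are at most $2^q-1$, so $\eps\geq 2^{-q}$. If $c\geq 2q-2$, then
$c>q+\log_2(1/\eps)-3$ is immediate. Otherwise, use
Lemma~\ref{lem:weights} with $j=\max(1,c-q+2)$. Since $36/17^2<1/8$, it
gives $\eps>2^{-j-1}$. This excludes $j=1$, so $j=c-q+2$, and the same
bound on $c$ follows.

\begin{theorem}
  \label{thm:general}
  Let $\eps\leq 1/(17\sqrt q)$. Consider a $q$-round algorithm with one
  value per message for which one of the following holds:
  \begin{enumerate}
  \item[(a)] no processor's own input is a term of its result, and the
    results have on average at least $(1-\eps)2^q$ terms;
  \item[(b)] it solves the exclusive scan on $p$ processors, has period
    $B$, and $p-B\geq(1-\eps)2^q$.
  \end{enumerate}
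  Then one of its programs has more than $q+\log_2(1/\eps)-3$
  applications of $\oplus$.
\end{theorem}

For comparison, $j$-doubling reaches width $(1-\eps)2^q$ or more with
$q+\ceil{\log_2(1/\eps)}-2$ applications. At most one of them can be
saved.

In the extreme case, the argument is exact. Let each of $p=2^q$
processors compute the sum of all inputs but its own, so that
$\eps=2^{-q}$. The pair $i=0$, $k=q+1$ alone contributes $2^{-q}$ to
every loss~\eqref{eq:loss}. By~\eqref{eq:budget}, every loss equals
$2^{-q}$, and $\ell_k=0$ for all $k\leq q$. Hence $h=0$ everywhere.
Inequality~\eqref{eq:each} uses (iii) only for processor $r$, and for
$q\geq 2$ it rules out $j=q-1$ at every processor.

\begin{corollary}
  If each of $2^q$ processors computes the sum of all other inputs in
  $q$ rounds with one value per message, then every processor applies
  $\oplus$ at least $2q-2$ times.
\end{corollary}

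For commutative $\oplus$, two-$\oplus$ doubling with ranks taken modulo
$p$ attains this bound. With the own input included, $q$ applications
would be enough.

\section{Algorithm}
\label{sec:algorithm}

Inequality~\eqref{eq:each} shows what an algorithm must do to beat
doubling by a large factor. Most processors must at some time hold far
less than they could, since discarding is cheap only then. They must do
so at different times, and they must get there in small steps
$\delta_k$. We construct such an algorithm for any associative
$\oplus$, commutative or not.

Let $q\geq 48$, and let $B=2^b$ be the power of two with
$q/6<B\leq q/3$. Then $B\geq 16$, so $b\leq\sqrt B$ and $4b\leq B$. Put
\begin{displaymath}
  H=\ceil{\sqrt B},\qquad L=b+H-1,\qquad\text{so that}\quad
  b<L\leq 2\sqrt B<B .
\end{displaymath}
Let $p$ be a multiple of $B$. Processor $r=uB+a$ with $0\leq a<B$,
written $(u,a)$, belongs to \emph{block} $u$ and \emph{lane} $a$. Let
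$S_u$ be the sum of the inputs of block $u$, taken to be empty for
$u<0$.

The first phase is a butterfly all-reduce within each block, which
takes $b$ rounds and leaves $S_u$ in a buffer $X$. The $b$ received
values and $V_r$ are sums over $b+1$ intervals that partition the
block. With at most $b$ further applications, processor $r$ can form
from them
\begin{displaymath}
  P_r=\oplus_{i=uB}^{r-1}V_i\qquad\text{and}\qquad
  Q_r=\oplus_{i=r}^{uB+B-1}V_i .
\end{displaymath}
It postpones these applications until it is idle.

After the first phase, each lane $a$ has a length $n_a$ and a flag
$e_a\in\{0,1\}$ with $e_a\leq n_a$, and processor $(u,a)$ maintains the
invariant
\begin{eqnarray}
  \label{eq:invariant}
  X & = & \oplus_{i=u+e_a-n_a}^{u+e_a-1}S_i .
\end{eqnarray}
Initially, $n_a=e_a=1$. Two operations preserve the invariant.
\begin{itemize}
\item A \emph{reset} of lane $a$ empties $X$ and sets $n_a=e_a=0$. It
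  takes no round.
\item An \emph{exchange} between lanes $a$ and $a'$ takes one round.
  Processor $(u,a)$ receives as $T$ the buffer $X$ of processor
  $(u',a')$, where $u'=u+e_a-n_a-e_{a'}$, and sets $X\gets T\oplus X$.
  Lane $a'$ does the same with the roles reversed. Both lengths become
  $n_a+n_{a'}$, and the flags are unchanged. We allow $a'=a$, which
  doubles $n_a$ and requires no action if $n_a=0$.
\end{itemize}
In an exchange, $T$ ends with block $u'+e_{a'}-1=u+e_a-n_a-1$, which is
the block just before those of $X$. Since $u'\leq u$, the sender exists
unless $u'<0$. In that case the required sum is empty and the message
is omitted. The map $u\mapsto u'$ is a translation, so exchanges are
one-ported.

The \emph{level} of lane $a$ after $k$ rounds in total is
$n_a/2^{k-b}$. All levels start at $1$. An exchange replaces two levels
by their mean, so levels never exceed $1$, and an exchange of a lane
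with itself keeps its level. A lane at level $0$ keeps its level also
by doing nothing. We have to reset every lane, in order to clear its
flag, while keeping the mean level close to $1$.

This is done in the second phase, whose $2B+2b-1$ rounds we index by
$t=-b,\ldots,2B-2+b$. Lanes $a<L$ are reset at the start. The schedule
is then as follows.
\begin{itemize}
\item Lane $a$ is reset just before round $2a-b$, and \emph{rests} in
  rounds $2a-b,\ldots,2a+b$.
\item Lanes $a'<a$ with $a\geq L$ and $b<a-a'\leq L$ exchange in round
  $a+a'$.
\item In all its other rounds, a lane exchanges with itself.
\end{itemize}
The only other lane that $a$ can meet in round $t$ is $a'=t-a$, and $a$
rests exactly when $|a-a'|\leq b$, so the rules do not conflict. A lane
first hands its level to lower lanes in small portions, then rests, and
then regains level from higher lanes.

We claim that after the exchange between $a'<a$ with $d=a-a'$, both
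levels are at most $(d-b)/H$. The proof is by induction on the rounds.
Before the exchange, lane $a$ has level at most $(d+1-b)/H$. For $d=L$
this bound is $1$, and for $d<L$ lane $a$ exchanged with $a'-1$ in the
preceding round. Lane $a'$ has level at most $(d-1-b)/H$, as three
cases show. If $d=b+1$, it has just finished resting and has level $0$.
If $a=L$, it was reset at the start and has not yet met another lane,
so again it has level $0$. Otherwise, it exchanged with $a-1$ in the
preceding round. The mean of the two bounds is $(d-b)/H$, as claimed.

A lane $a\geq L$ is reset directly after its exchange with $d=b+1$, and
so discards a level of at most $1/H$. A lane $a<L$ discards level $1$
at the start. It discards nothing at its second reset, since it meets
other lanes only after its rest. The mean level $z$ after the second
phase therefore satisfies
\begin{equation}
  \label{eq:level}
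  z\ \geq\ 1-\frac LB-\frac1H\ \geq\ 1-\frac{3}{\sqrt B}
  \ >\ 1-\frac{8}{\sqrt q}.
\end{equation}

In the third phase, lane $a$ exchanges with lane $a\bxor 2^i$ for
$i=0,\ldots,b-1$, after which all levels equal $z$. So far,
$2B+4b-1<3B\leq q$ rounds have been used. In the remaining rounds,
every lane exchanges with itself. All lanes end with flag $0$ and the
same integer length $n'=z2^{q-b}$.

Put $n=(n'+1)B>z2^q$. This number depends only on $q$ and is known in
advance. Each processor computes $P_r$ and $Q_r$ during its first $b$
rounds of rest. In its last round of rest, it sends $Q_r$ to processor
$r+n$, which is in the same lane and is also resting. With $Q_{r-n}$
empty for $r<n$, invariant~\eqref{eq:invariant} gives at the end
\begin{eqnarray*}
  Q_{r-n}\oplus X\oplus P_r & = &
  Q_{r-n}\oplus\left(\oplus_{i=u-n'}^{u-1}S_i\right)\oplus P_r \\
  & = & \oplus_{i=\max(0,r-n)}^{r-1}V_i .
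\end{eqnarray*}
A processor applies $\oplus$ at most once in each of the $q-(2b+1)$
rounds in which it does not rest, at most $b$ times while resting, and
twice at the end. The total is at most $q-b+1\leq q-3$.

\begin{algorithm}
  \caption{The countercurrent algorithm for processor $r=uB+a$.
    \textsf{Reset} and $\textsf{Exchange}(a')$ are the lane operations
    defined in the text. All lengths and flags, and the width $n$,
    depend only on $q$. Messages to and from nonexistent ranks are
    omitted.}
  \label{alg:window}
  \begin{algorithmic}
    \Procedure{Window}{$V,W,\oplus$}
    \State $X\gets V$
    \For{$i=0,\ldots,b-1$} \Comment First phase: block sums
    \State $f\gets uB+(a\bxor 2^i)$
    \State $\bidirec{X,f}{T_i,f}$
    \State \textbf{if} $f<r$ \textbf{then} $X\gets T_i\oplus X$
    \textbf{else} $X\gets X\oplus T_i$
    \EndFor
    \State \textbf{if} $a<L$ \textbf{then} \textsf{Reset}
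    \For{$t=-b,\ldots,2B-2+b$} \Comment Second phase: lanes rest in turn
    \State $a'\gets t-a$
    \If{$|a-a'|\leq b$}
    \State \textbf{if} $t=2a-b$ \textbf{then} \textsf{Reset}
    \State \textbf{if} $t<2a$ \textbf{then} perform the next application,
    if any, for $P$ and $Q$
    \State \textbf{if} $t=2a+b$ \textbf{then} $\bidirec{Q,r+n}{Q',r-n}$
    \ElsIf{$|a-a'|\leq L\wedge L\leq\max(a,a')<B$}
    \State $\textsf{Exchange}(a')$
    \Else
    \State $\textsf{Exchange}(a)$
    \EndIf
    \EndFor
    \For{$i=0,\ldots,b-1$} \Comment Third phase: equalize lengths
    \State $\textsf{Exchange}(a\bxor 2^i)$
    \EndFor
    \For{$i=1,\ldots,q-(2B+4b-1)$}
    \State $\textsf{Exchange}(a)$
    \EndFor
    \State $W\gets Q'\oplus X\oplus P$
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:window} collects the three phases. The construction
and~\eqref{eq:level} prove the following.

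\begin{theorem}
  \label{thm:countercurrent}
  For every $q\geq 48$, there are $B\leq q/3$ and
  $n>(1-8/\sqrt q)2^q$ such that, whenever $B$ divides $p$,
  Algorithm~\ref{alg:window} computes the exclusive window sums of
  width $n$ in $q$ rounds, with one value per message and at most $q-3$
  applications of $\oplus$ per processor. It has period $B$, and solves
  the exclusive scan if in addition $p\leq n+1$.
\end{theorem}

Both parts of Theorem~\ref{thm:general} thus become false if $1/17$ is
replaced by a large enough constant. That is the purpose of the
algorithm. Its guarantee exceeds the width $\frac34 2^q$ of
$123$-doubling only for $q>1024$, so it is not meant for MPI libraries.

We can now state the whole trade-off for window sums. Let $N(q,c)$ be
the largest $n$ such that, for infinitely many $p$, some algorithm
computes the exclusive window sums of width $n$ in $q$ rounds, with one
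value per message and at most $c$ applications per processor. Write
$N(q,q+j-2)=(1-\eps)2^q$. Then $\eps\leq 2^{-j}$ by $j$-doubling. Also
$\eps\leq 8/\sqrt q$, by Theorem~\ref{thm:countercurrent} for
$q\geq 48$ and trivially for smaller $q$. As $p\to\infty$, the average
number of terms in a window tends to its width, so the inequality of
Lemma~\ref{lem:weights} holds for this $\eps$ by continuity. It gives
$\eps>2^{-j-1}$ if $\eps\leq 1/(17\sqrt q)$. Substituting
$\eps\leq 2^{-j}$ on its right-hand side gives the second estimate
below.

\begin{theorem}
  \label{thm:window}
  For all $1\leq j\leq q$, the number $\eps=1-N(q,q+j-2)/2^q$ satisfies
  \begin{displaymath}
    \min\Bigl\{2^{-j-1},\frac{1}{17\sqrt q}\Bigr\}\ <\ \eps\ \leq\
    \min\Bigl\{2^{-j},\frac{8}{\sqrt q}\Bigr\}.
  \end{displaymath}
  Moreover, $\eps\geq 2^{-j}(1-(36q/4^j)^{1/3})$. Hence
  $\eps=(1-o(1))2^{-j}$ whenever $j-\frac12\log_2 q\to\infty$.
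\end{theorem}

\section{Summary}

Among uniform exclusive scan algorithms, $1$-doubling, $123$-doubling,
two-$\oplus$ doubling and the algorithms between them trade rounds for
$\oplus$ instructions exactly optimally. Other partners, longer
messages and commutativity do not help. For window sums with one value
per message and arbitrary programs, doubling is within one application
of optimal for widths within a fraction $1/(17\sqrt q)$ of $2^q$. At a
fraction $8/\sqrt q$, none of its additional applications are needed.
We have not determined the constant at this threshold, and we do not
know whether Theorem~\ref{thm:general} remains true when messages may
carry several values.

\end{document}
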